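# The Exact Worst-Case Cost of Dispatch Without Prediction for Units with Availability Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Permanently connected, power and energy constrained units can absorb one-directional imbalances optimally without prediction. This is known to fail when the units come and go. This paper determines exactly how much extra hardware replaces perfect prediction in that case. The units are lossless and one-directional, their power is continuously adjustable, and each has one availability window whose end is announced on arrival.

Suppose that no unit can run for more than $K$ samples at full power, and that all power ratings are multiplied by $\alpha>1$. We give a causal strategy that serves every request sequence a clairvoyant could serve with the original units. It requires each unit to have extra capacity for $\sum_{a\ge1}[\alpha-(\alpha-1)(K/(K-1))^a]^+$ samples at its original rating, whatever the fleet size and horizon. For every integer $K\ge2$, no smaller amount suffices for all fleets, and no finite amount does if $\alpha=1$. If power and energy are scaled by a common factor, the worst-case factor is $e/(e-1)$ for units of equal duration. It is asymptotic to $\sqrt{R/2}$ when durations differ by a ratio of at most $R$.

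## I. INTRODUCTION

Wind and solar production deviate from their forecasts, and the deviations must be absorbed as they occur. A Virtual Power Plant does this by spreading the requests of a master controller over many flexible units. Each unit is limited in power and energy, and many, such as electric vehicles, are connected only for a while. The plant must decide whose capacity to spend before it knows what will be requested later.

Petersen, Bendtsen and Stoustrup [1] showed that prediction is unnecessary when the units are permanently connected and the requests have one sign. It is optimal to favor the units with the largest *Agility Factor*, the time for which a unit can still run at full power. The same principle appears in reservoir control [2] and in storage scheduling [3], [4]. The authors of [1] close by asking what can be achieved without prediction under availability and minimum runtime constraints. They expect exact optimality to be lost.

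For availability, Angeli, Dong and Strbac [5] confirmed this with a two-unit example. They also characterized the feasible request sequences and gave a dispatch method that uses the entire sequence in advance. Their example does not show how large the loss can be, or whether it stays bounded as the fleet grows.

Li, Shetty, Poolla and Varaiya [6] measure such losses by a *price of causality*, the extra procurement needed when requests are revealed in real time. They give computable upper bounds, and exact values in special cases that include certain permanently connected batteries.

The idea of trading extra resources for foresight comes from online scheduling [7], [8]. If arbitrary sets of units may be available without notice, the problem contains online restricted assignment, which needs a capacity factor of order $\log N$ for $N$ units [9]. Lam and To [10], and later Anand, Garg and Megow [11], schedule jobs with deadlines by following a "yardstick" schedule that relaxes the rate limit of each job. The ledger used below is in the same spirit. The constant $e/(e-1)$ also occurs in that work, for the different problem of completing jobs on a fixed set of machines.

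This paper solves the availability problem for the unit model of [1], with one window per unit and departures announced on arrival. For each power factor we find the exact extra energy that makes prediction unnecessary for all fleets with a given integer bound on the Agility Factors. The strategy solves one quadratic program per sample, and at each sample it offers at least the reserve of any clairvoyant schedule for the original fleet. The matching lower bound holds even for identical units whose windows are all known in advance. We know of no earlier guarantee for this problem that is independent of both fleet size and horizon.

Section II formulates the problem. Section III constructs the strategy and proves that its requirements cannot be reduced. Section IV gives a numerical example, and Section V discusses minimum runtimes and the limits of the results.

## II. PROBLEM FORMULATION

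### A. Local Units with Availability Windows

Time is discrete, the sampling period is 1, and the horizon is finite.

**Definition 1 (Local Unit):** Unit $i$ has a rating $\overline P_i>0$, a capacity $\overline E_i>0$ and a window $W_i$ of consecutive samples. It is *connected* during $W_i$. Its power $P_i(k)$ satisfies

$$0\le P_i(k)\le \overline P_i,\qquad P_i(k)=0\ \text{ for } k\notin W_i,\qquad \sum_k P_i(k)\le \overline E_i .$$

Its Agility Factor on arrival is $\mathcal K_i=\overline E_i/\overline P_i$. A *fleet* is a finite set of local units.

Here $\overline E_i$ is the energy that the unit can absorb during its visit. The model applies equally to units that only discharge.

**Definition 2 (Feasible Dispatch Sequence):** A *nominal schedule* is a choice of powers satisfying Definition 1. A sequence of requests $d(k)\ge0$ is *feasible* if some nominal schedule has $\sum_iP_i(k)=d(k)$ for all $k$. The set of feasible sequences is denoted $\Omega$.

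Thus $\Omega$ is what the fleet can deliver with perfect prediction.

### B. Dispatch Without Prediction

A strategy is *causal* if its dispatch at sample $k$ depends on the requests only through $d(0),\dots,d(k)$.

**Definition 3 (Sufficient Enlargement):** An *enlargement* assigns new ratings and capacities to the units and keeps their windows. It is *sufficient* if one causal strategy dispatches every sequence in $\Omega$ exactly, within the new limits. The set $\Omega$ always refers to the original fleet. The $(\alpha,D)$-*enlargement* gives unit $i$ the rating $\alpha\overline P_i$ and the capacity $\overline E_i+D\overline P_i$.

For $\alpha\ge1$ and $K>1$, define

$$D^*(\alpha,K)=\sum_{a=1}^{\infty}\left[\alpha-(\alpha-1)\Big(\frac{K}{K-1}\Big)^{a}\right]^+, \tag{1}$$

where $[x]^+=\max(x,0)$. The sum is finite for $\alpha>1$, zero for $\alpha\ge K$, and infinite for $\alpha=1$.

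**Remark 1: (Information)** The strategy below knows a bound $K$ on the Agility Factors. It learns of a unit only on arrival, and it uses only the order in which the connected units will depart. The lower bound lets the strategy know the whole fleet from the start. It also applies to randomized strategies that succeed with probability one, because their expected dispatch is a deterministic causal strategy.

## III. OPTIMAL DISPATCH STRATEGY

Fix an order on all units in which earlier departures come first. At a given sample, write $\mathcal N=\{1,\dots,n\}$ for the connected units in this order. A *head* is a set $\{1,\dots,j\}$ and a *tail* is a set $\{j+1,\dots,n\}$, where $0\le j\le n$. For a vector $v$, let $v(S)=\sum_{i\in S}v_i$. A prime marks a value after the current sample.

Departures remove a head, and the previously connected units in any new tail form an old tail. This gives the following rule.

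*Carry-over rule:* If $v(J)\le \tilde v(J)$ for all tails $J$ at the end of a sample, and $v_i=\tilde v_i$ for all arriving units, then the same inequalities hold at the start of the next sample.

In Subsections A and B, let $\alpha>1$ and $K>1$ be real numbers with $\mathcal K_i\le K$ for all $i$. We shift the energy scale so that unit $i$ arrives at level $K\overline P_i-\overline E_i\ge0$. Its nominal upper limit is then $K\overline P_i$, and its limit in the $(\alpha,D)$-enlargement is $(K+D)\overline P_i$.

### A. The Offered Reserve

The strategy keeps a fictitious level $Z_i$ for each unit. These levels respect the nominal capacities, but a unit may borrow the ratings of units that depart before it.

**Definition 4 (Ledger):** On arrival, $Z_i=K\overline P_i-\overline E_i$. At each sample, put $F_i=K\overline P_i-Z_i$ and

$$V_0=0,\qquad V_j=\min\big\{\overline P(\{1,\dots,j\}),\ V_{j-1}+F_j\big\}. \tag{2}$$

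The offered reserve is $P_{Reserve}=V_n$. For a request $0\le d\le V_n$, set

$$u_j=\min(d,V_j)-\min(d,V_{j-1}),\qquad Z'=Z+u .$$

By induction $F\ge0$, so $V_{j-1}\le V_j\le V_{j-1}+F_j$. Hence

$$u\ge0,\qquad u(\mathcal N)=d,\qquad Z'\le K\overline P,\qquad u(I)\le\overline P(I)\ \text{ for every head } I. \tag{3}$$

**Lemma 1:** Suppose that a nominal schedule serves the requests before sample $k$, and let $Y_i$ be its levels at sample $k$. Then these requests were within the offered reserves, $Z(J)\le Y(J)$ for every tail $J$, and

$$P_{Reserve}(k)\ \ge\ \sum_{i\in\mathcal N}\min\big(\overline P_i,\ K\overline P_i-Y_i\big). \tag{4}$$

*Proof:* Unrolling (2) gives

$$V_j=\min_{0\le l\le j}\big[\overline P(\{1,\dots,l\})+F(\{l+1,\dots,j\})\big]. \tag{5}$$

We use induction on $k$. The tail inequalities hold initially. Whenever they hold, $F(J)\ge (K\overline P-Y)(J)$ for every tail, so (5) with $j=n$ gives (4).

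Now let the nominal schedule serve the current request $d$ with powers $z$. By (4), $d\le V_n$. Consider the tail $J=\{j+1,\dots,n\}$. If $V_j\ge d$, then $u(J)=0$ and $Z'(J)\le Y'(J)$.

Otherwise $u(J)=d-V_j$. Let $l$ attain the minimum in (5), and put $G=\{l+1,\dots,j\}$. Since $d-\overline P(\{1,\dots,l\})\le z(G\cup J)$ and $G\cup J$ is a tail,

$$\begin{aligned}Z'(J)&=Z(G\cup J)+d-\overline P(\{1,\dots,l\})-K\overline P(G)\\ &\le Y'(G\cup J)-K\overline P(G)\ \le\ Y'(J).\end{aligned}$$

The carry-over rule completes the induction. ∎

### B. The Physical Dispatch

The increments $u_i$ may exceed $\alpha\overline P_i$, so the ledger cannot be followed directly. Instead, we divide each unit's energy among several accounts and limit how much any tail may hold in each account.

Let $r=1-1/K$, and let $A\ge0$ be the largest integer with $\alpha r^A\ge\alpha-1$. For $a=0,\dots,A$, define

$$\theta_a=\frac{r^a}{K},\qquad w_a=\alpha\ \ (a<A),\qquad w_A=K\big(\alpha-(\alpha-1)r^{-A}\big).$$

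The choice of $A$ gives $0\le w_A<\alpha$. Summing geometric series in these definitions and in (1) gives

$$\sum_a\theta_a\le1,\qquad \sum_a w_a\theta_a=1,\qquad \sum_a w_a=K+D^*(\alpha,K). \tag{6}$$

For the last identity, note that $D^*=\alpha A-(\alpha-1)K(r^{-A}-1)$.

**Definition 5 (Agile State):** Let $E_i$ be the actual level of unit $i$. The pair $(E,Z)$ is *agile* if there are numbers $y_{ia}$ such that

$$E_i=\sum_{a=0}^A y_{ia},\qquad 0\le y_{ia}\le w_a\overline P_i,\qquad \sum_{i\in J}y_{ia}\le w_a\theta_aZ(J) \tag{7}$$

for all units $i$, accounts $a$ and tails $J$.

By (6), an agile state satisfies $E_i\le(K+D^*)\overline P_i$, so it respects the enlarged capacities. The next lemma is the central step.

**Lemma 2:** Let $(E,Z)$ be agile, and let $u$ and $Z'=Z+u$ satisfy (3). Then there are powers $0\le P_i\le\alpha\overline P_i$ with $P(\mathcal N)=d$ such that $(E+P,Z')$ is agile.

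*Proof:* Form a network with a source, a sink, a node $i$ for each connected unit, and a node $(i,a)$ for each of its accounts. The arcs are as follows.

| Arc | Capacity |
|---|---|
| source $\to i$ | $E_i+\alpha\overline P_i$ |
| $i\to(i,a)$ | $w_a\overline P_i$ |
| $(i,a)\to(i+1,a)$, for $i<n$ | $\infty$ |
| $(i,a)\to$ sink | $w_a\theta_aZ_i'$ |

Amounts $y_{ia}$ entering the nodes $(i,a)$ can be routed to the sink exactly when they satisfy the tail inequalities in (7) for $Z'$. Necessity holds because flow cannot leave a tail except to the sink. For sufficiency, send as much as possible to the sink at each node in turn. The amount left at the end is the largest excess of any tail, which is zero.

Since $Z\le Z'$, there is therefore a flow with $E_i$ on the $i$th source arc. Simple augmenting paths never reduce the flow on a source arc. If every cut has capacity at least $E(\mathcal N)+d$, we can thus augment until the value is exactly $E(\mathcal N)+d$. The increases on the source arcs are then the required powers.

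*Step 1: the cuts.* Consider a cut of finite capacity. Let $S$ be the set of unit nodes on its source side, and let $S^c=\mathcal N\setminus S$. For each $a$, the nodes $(i,a)$ on the sink side form a head $I_a$. The capacity is

$$c=(E+\alpha\overline P)(S^c)+\sum_a w_a\big[\overline P(S\cap I_a)+\theta_aZ'(\mathcal N\setminus I_a)\big].$$

Define

$$\psi_a=\max_{I\text{ head}}\big[\theta_aZ(I)-\overline P(S\cap I)\big],$$

and define $\psi_a'$ in the same way with $Z'$. Then $0\le\psi_a\le\psi'_a$, and (6) gives

$$c\ge(E+\alpha\overline P)(S^c)+Z(\mathcal N)+d-\sum_aw_a\psi_a'.$$

For every head $I$, (7) gives

$$\sum_{i\in S}y_{ia}\le w_a\overline P(S\cap I)+w_a\theta_aZ(\mathcal N\setminus I).$$

Choosing the best head for each $a$ and summing yields $E(S)\le Z(\mathcal N)-\sum_aw_a\psi_a$. Since $w_a\le\alpha$, we obtain

$$c\ \ge\ E(\mathcal N)+d+\alpha\Big[\overline P(S^c)-\sum_a(\psi'_a-\psi_a)\Big]. \tag{8}$$

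It remains to show that the bracket in (8) is nonnegative.

*Step 2: nested maximizers.* Let $H_a$ be a head attaining $\psi_a'$, with $H_0$ chosen as large as possible. We claim that $H_a\subseteq H_0$.

Otherwise $H_a$ strictly contains $H_0$. Put $G=H_a\setminus H_0$. Optimality of $H_a$ gives $\theta_aZ'(G)\ge\overline P(S\cap G)$. The same inequality holds with $\theta_0\ge\theta_a$, so $H_a$ also attains $\psi_0'$. This contradicts the choice of $H_0$.

*Step 3: shifting the accounts.* For $a<A$, use $H_{a+1}$ as a candidate for $\psi_a$. Since $\theta_{a+1}=r\theta_a$ and $rZ'-Z=u-Z'/K$,

$$\begin{aligned}\psi'_{a+1}-\psi_a&\le\theta_a\,(u-Z'/K)(H_{a+1})\\&\le\theta_a\,(\overline P-Z'/K)(H_{a+1})\\&\le\theta_a\,(\overline P-Z'/K)(H_0).\end{aligned}$$

The second line uses the head inequality in (3). The third uses Step 2 and $Z'\le K\overline P$. Now sum over $a<A$, using $\sum_a\theta_a\le1$, $\psi_A\ge0$ and $\theta_0=1/K$:

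$$\begin{aligned}\sum_{a=0}^A(\psi_a'-\psi_a)&\le\psi_0'+(\overline P-Z'/K)(H_0)\\&=\overline P(H_0)-\overline P(S\cap H_0)\ \le\ \overline P(S^c).\end{aligned}$$

By (8), every cut has the required capacity. ∎

**Definition 6 (Ledger Strategy):** At each sample, offer the reserve $V_n$, receive $d$, and update the ledger. Then dispatch a solution of

$$\min_{P,\,y}\ \sum_{i\in\mathcal N}\frac{\big((K+D^*)\overline P_i-E_i-P_i\big)^2}{2\alpha\overline P_i} \tag{9}$$

subject to $0\le P_i\le\alpha\overline P_i$, $P(\mathcal N)=d$, and the linear constraints (7) for $(E+P,Z')$.

The objective is that of [1], applied to the enlarged units. The guarantee depends only on the constraints, so any other objective may be used, including one based on forecasts. The program has $n(A+2)$ variables, where $A\le K\ln\frac{\alpha}{\alpha-1}$. A feasible point can also be found by one maximum flow computation.

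### C. A Matching Lower Bound

We return to the unshifted energy scale. The construction forces any strategy to serve a request from the units that depart first, since a strategy that draws on other units can be made to do so repeatedly. The clairvoyant is under no such obligation.

**Lemma 3:** Let $1\le m\le K$ be integers with $K\ge2$. Let $\alpha\ge1$, $D<D^*(\alpha,K)$ and $0<C<\infty$. There is a fleet consisting of *terminal units* with Agility Factor $m$ and *hosts* with Agility Factor $K$, all of rating 1, for which the following enlargement is not sufficient: every rating becomes $\alpha$, every terminal unit gets capacity $m+D$, and every host gets capacity $C$.

*Proof:* We may use hosts with integer ratings, whose enlarged capacity is $C$ times the rating. Splitting such a host into identical units of rating 1 changes neither $\Omega$ nor the existence of a strategy.

Put $t_a=\alpha-(\alpha-1)(K/(K-1))^a$, so that $t_0=1$. Choose an integer $L\ge0$ and $\delta>0$ with

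$$\sum_{a=1}^Lt_a-(m+L)\delta>D. \tag{10}$$

*Step 1: the fleet.* Define lists of units, called *blocks*, recursively. A block of order 0 is one terminal unit. A block of order $a\ge1$ is a host of rating $K^{a-1}$ followed by $K-1$ blocks of order $a-1$. It has total rating $K^a$ and contains $(K-1)^a$ terminal units.

Take one block of order $L$ as a template, and number its positions $1,\dots,n_0$. Its blocks are intervals of positions. Any two are nested or disjoint, and each ends at a terminal unit. Let $Q$ be the total enlarged capacity of the template, and choose an integer $B>Q/\delta$.

The fleet is a rooted tree with depths $1,\dots,n_0$. Every node at depth $j$ is a copy of position $j$, and it has $B$ children if $j<n_0$. A node's window consists of $m+L$ *own samples*, followed by the windows of its children in succession. During a node's own samples, the connected units are exactly that node and its ancestors.

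*Step 2: the requests.* Suppose that a causal strategy serves all of $\Omega$. The master controller walks through the tree, starting at the root. At a host, it proceeds to the first child.

At a terminal unit of depth $j$, it uses the unit's own samples for *trials*. First come $m-1$ *warm-ups* for the block $\{j\}$. Then comes one *test* for each block ending at $j$, in increasing order of size. A trial for a block of order $a$ requests $K^a$. It is *passed* if the strategy assigns at most $\delta$ in total to the connected units outside the block. The walk continues as follows.

- If all trials at the node are passed, it proceeds to the first child, or stops if $j=n_0$.
- As soon as a trial for a block $\{s,\dots,j\}$ fails, the connected units at depths $s,\dots,j$ are *abandoned*. The walk proceeds to the next sibling of the unit at depth $s$. Necessarily $s\ge2$.

All other samples have request zero. Abandoned units have departed before the next trial.

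*Step 3: feasibility.* We show that the requests up to any trial, followed by zeros, belong to $\Omega$. Use this nominal schedule:

- Each warm-up is served by its terminal unit.
- Each failed test, and the latest trial if it is a test, is served by the units of its block at full rating.
- Every other test is for a block of some order $a<L$. It is served by the host of the enclosing block of order $a+1$, whose rating is $K^a$.

A unit takes part in at most one test of the second kind, since it is abandoned after a failure. Hence a terminal unit runs for at most $m$ samples.

Consider a host and one of its $K-1$ immediate sub-blocks, whose test has just been passed. While this host remains connected, any later trial is for a block that either lies entirely after the sub-block or contains the host. A failure in the first case leaves the sub-block's units in place. A failure in the second case abandons the host. The sub-block is therefore never tested again under this host, and the host runs for at most $(K-1)+1=K$ samples.

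The schedule is thus nominal. By causality, the strategy must serve every trial exactly and within the enlarged limits.

*Step 4: the walk reaches depth $n_0$.* Each time the walk leaves one child of a node for the next, that node and its ancestors have received more than $\delta$. Their total capacity is at most $Q$, so this happens fewer than $B$ times. The required sibling therefore always exists. As the tree is finite, the walk stops at depth $n_0$.

*Step 5: the energy count.* The final path is a copy of the template. None of its units was abandoned, so all trials issued at its nodes were passed.

In the test of a block of order $a$, the hosts of that block absorb at most $\alpha(K^a-(K-1)^a)$. Its terminal units therefore receive at least

$$K^a-\delta-\alpha\big(K^a-(K-1)^a\big)=(K-1)^at_a-\delta .$$

There are $(K-1)^{L-a}$ blocks of order $a$ and $(K-1)^L$ terminal units. Including the warm-ups, the average energy received by a terminal unit on the path is at least

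$$(m-1)(1-\delta)+\sum_{a=0}^L(t_a-\delta)=m+\sum_{a=1}^Lt_a-(m+L)\delta .$$

By (10), this exceeds $m+D$, a contradiction. ∎

### D. The Exact Trade-Off

**Theorem 1:** Consider fleets of units as in Definition 1.

(i) Let $\alpha>1$ and $K>1$, and suppose that $\mathcal K_i\le K$ for all units. In the $(\alpha,D^*(\alpha,K))$-enlargement, the ledger strategy exactly dispatches every request up to its offered reserve. That reserve is at least the reserve left by any nominal schedule serving the same past requests. In particular, the enlargement is sufficient.

(ii) Let $\alpha\ge1$, let $K\ge2$ be an integer, and let $D<D^*(\alpha,K)$. Then the $(\alpha,D)$-enlargement is not sufficient for some fleet whose units all have rating 1 and capacity $K$.

(iii) Let $1\le m\le K$ be integers with $K\ge2$, and let $\alpha\ge1$. The ratings $\alpha\overline P_i$ and capacities $\beta\overline E_i$ are sufficient for all fleets with $m\le\mathcal K_i\le K$ if and only if

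$$\beta\ \ge\ 1+\frac{D^*(\alpha,K)}{m}.$$

In particular, no finite $\beta$ is sufficient for all these fleets when $\alpha=1$.

*Proof:* (i) Use the shifted scale. An arriving unit has $E_i=Z_i$, and we set $y_{ia}=w_a\theta_aZ_i$. These numbers sum to $E_i$ by (6), and they are at most $w_a\overline P_i$ because $Z_i\le K\overline P_i$. By the carry-over rule, arrivals and departures preserve agility.

By Lemma 2, program (9) is feasible at every sample, and the state stays agile. The enlarged limits are therefore respected. Lemma 1 gives the comparison of reserves, and it shows that a sequence in $\Omega$ never exceeds the offered reserve.

(ii) Apply Lemma 3 with $m=K$.

(iii) If $\mathcal K_i\ge m$, then $\overline E_i+D^*\overline P_i\le(1+D^*/m)\overline E_i$, so sufficiency follows from (i). For necessity, apply Lemma 3 with $D=(\beta-1)m$ and $C=\beta K$. ∎

The result has a simple form that does not depend on the sampling period. For $\alpha>1$, let

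$$h(\alpha)=\alpha\ln\frac{\alpha}{\alpha-1}-1=\frac1{2\alpha}+\frac1{3\alpha^2}+\frac1{4\alpha^3}+\cdots .$$

**Corollary 1:** Let $R\ge1$, and consider all fleets with $\max_i\mathcal K_i\le R\min_i\mathcal K_i$. A power factor $\alpha>1$ and an energy factor $\beta$ are sufficient for all of them if and only if

$$\beta\ \ge\ 1+R\Big(\alpha\ln\frac{\alpha}{\alpha-1}-1\Big). \tag{11}$$

The least sufficient common factor $\alpha=\beta$ is the unique root $\gamma(R)>1$ of $\gamma=1+Rh(\gamma)$. It satisfies $\gamma(1)=e/(e-1)$, and $\gamma(R)\sim\sqrt{R/2}$ as $R\to\infty$.

*Proof:* Put $\lambda=\ln\frac K{K-1}$, so that $1/K\le\lambda\le1/(K-1)$. The function $s\mapsto[\alpha-(\alpha-1)e^{\lambda s}]^+$ is nonincreasing, equals 1 at zero, and has integral $h(\alpha)/\lambda$ over $[0,\infty)$. Comparing (1) with this integral gives

$$(K-1)h(\alpha)-1\ \le\ D^*(\alpha,K)\ \le\ Kh(\alpha). \tag{12}$$

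For sufficiency, apply Theorem 1(i) with $K=\max(\alpha,\max_i\mathcal K_i)$. Either $K=\alpha$ and $D^*=0$, or (12) gives $D^*\overline P_i\le Rh(\alpha)\overline E_i$.

For necessity, apply Theorem 1(iii) with $K=\lfloor Rm\rfloor$ and let $m\to\infty$. By (12), $D^*/m\to Rh(\alpha)$.

The function $h$ decreases from $\infty$ to 0, so the root is unique. For $R=1$, its equation reads $\ln\frac\gamma{\gamma-1}=1$. The asymptotic statement follows from $h(\gamma)\sim1/(2\gamma)$. ∎

Equivalently, a fleet with no extra hardware can causally serve the whole set $\Omega/\gamma(R)$, and no larger multiple of $\Omega$ can be guaranteed for all such fleets. For equal Agility Factors, this multiple is $1-1/e\approx0.632$.

**Remark 2: (Earliest Departure First)** A simpler rule has a weaker guarantee. Fix $\kappa>0$, and give each unit the rating $\overline P_i+\kappa\overline E_i$ and the capacity $\overline E_i+\overline P_i/\kappa$. Dispatch as much as possible to each connected unit in order of departure. This rule serves all of $\Omega$.

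To see this, use the unshifted scale, and let a nominal schedule have powers $z$ and levels $Y$. Suppose that $E(J)\le Y(J)$ for all tails. For a head $I$ with complementary tail $J$, we claim that

$$E(J)+d-P(I)\le Y'(J). \tag{13}$$

This is clear if $P(I)=d$. Otherwise each unit in $I$ either runs at its enlarged rating or ends the sample full. Let $c$ be the total enlarged capacity of the full units in $I$. Their total enlarged rating is $\kappa c$.

- If $c\ge\overline E(I)$, then $E'(I)\ge Y'(I)$. Subtracting this from $E(\mathcal N)+d\le Y'(\mathcal N)$ gives (13).
- If $c<\overline E(I)$, then $P(I)\ge\overline P(I)+\kappa\overline E(I)-\kappa c\ge z(I)$, which also gives (13).

With $J$ empty, (13) shows that $d$ is fully dispatched. The other cases preserve the tail inequalities, and the carry-over rule completes the induction.

Taking $\kappa=(\alpha-1)/K$ shows that $D=K/(\alpha-1)$ is enough for this rule. As $\alpha\downarrow1$, the optimal requirement grows only logarithmically in $1/(\alpha-1)$.

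The rule is useful when units can be resized individually. If a unit costs $c_P\overline P_i+c_E\overline E_i$ with $c_P,c_E>0$, then $\kappa=c_E/c_P$ exactly doubles the cost of every unit, whatever the spread of Agility Factors.

## IV. NUMERICAL EXAMPLE

Let $K=2$ and $\alpha=1.5$. Then $D^*=0.5$, $(w_0,w_1)=(1.5,1)$ and $(\theta_0,\theta_1)=(1/2,1/4)$. Two units of rating 1 and capacity 2 are connected. Unit 1 departs after three samples, while unit 2 stays. The requests are $1,1,2$. A clairvoyant gives one of the first two requests to each unit and then runs both.

The ledger strategy must give both initial requests to unit 1, because $Z_2=0$ forces $E_2=0$. At the third sample $F=(0,2)$, so it still offers $V_2=2$. The ledger records $u=(0,2)$, while the physical dispatch is $P=(0.5,1.5)$. The resulting levels $(2.5,1.5)$ are agile, with account vectors $(1.5,1)$ and $(1.5,0)$. Unit 1 reaches its enlarged capacity and unit 2 reaches its enlarged rating.

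Sparing unit 1 at the start may look preferable. It is unsafe, however, because many short visits could then drain unit 2 while the clairvoyant never uses it.

Table I evaluates (1). The value $K=45$ is the largest Agility Factor in the simulation of [1]. For comparison, the guarantee in Remark 2 requires $10K$ extra samples at $\alpha=1.1$, against at most $1.64K$ for the ledger strategy.

| | $\alpha=1.1$ | $\alpha=1.5$ | $\alpha=2$ | $\alpha=3$ |
|---|---|---|---|---|
| $D^*(\alpha,2)$ | 1.90 | 0.50 | 0 | 0 |
| $D^*(\alpha,4)$ | 5.20 | 1.76 | 0.89 | 0.33 |
| $D^*(\alpha,45)$ | 72.4 | 28.3 | 16.7 | 9.1 |
| $h(\alpha)=\lim_{K\to\infty}D^*/K$ | 1.638 | 0.648 | 0.386 | 0.216 |

TABLE I: Extra capacity, in samples at nominal rating, that replaces perfect prediction in the worst case.

## V. DISCUSSION

For one-directional integrators with one window each and announced departures, the worst-case cost of dispatch without prediction is given exactly by Theorem 1. Extra energy alone cannot replace prediction uniformly over all fleets, even for identical units. With bounded Agility Factors, any positive power margin makes the required energy independent of fleet size and horizon.

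The other constraint raised in [1], a minimum runtime, admits no such result under exact dispatch. Take $N$ permanently connected units of rating 1 and capacity 3. Suppose that a running unit draws at least some fixed power $\rho\in(0,1]$ and must run for at least two samples. A sequence of $\ell$ ones followed by zeros is feasible for $2\le\ell\le3N$, since $\ell$ is a sum of at most $N$ twos and threes. A causal strategy cannot start a unit after the first sample, because the next request might be zero. It therefore uses at most $1/\rho$ units, and any fixed enlargement fails for large $N$. A positive theory for minimum runtimes must relax exact dispatch or supply some advance information.

The lower bound is a worst-case statement, and its fleets and horizons are very large. A particular fleet may need much less than $D^*$. The exact trade-off remains open for units that both charge and discharge, and for units with several windows that share one energy budget.
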